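# Nearly Tight Sample Lower Bounds for Partial Wasserstein Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial Wasserstein covering adds $K$ points to a development dataset of size $N$ so that it better covers an application dataset, and a greedy algorithm attains $1-1/e$ of the optimal gain. We ask how large an i.i.d. application dataset must be for such a guarantee to hold for the distribution behind it. We consider squared Euclidean cost on a ball of diameter one in $\mathbb R^d$, large $N$, and $K\le N/\log^{24}N$. In the worst case over distributions, and up to logarithmic factors, the answer is $(N/K)^2$ for $d\le4$, $\min\{N^{3-4/d}/K^2,(N/K)^{d/2}\}$ for fixed $d\ge5$, and $N^3/K^2$ once $d$ exceeds a constant multiple of $\log N$. Below this size, no algorithm guarantees any constant fraction of the optimal gain, even when that gain has the largest possible order, $K/N$. Above it, the greedy guarantee holds in expectation up to an additive $\varepsilon K/N$, for any fixed $\varepsilon>0$. The lower bound in fixed dimension places many statistically indistinguishable transport problems in series along a Whitney-type curve.

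## 1 Introduction

A system built on one dataset is later exposed to data from a different distribution, and its developers want to know what they have missed. Kawano, Koide and Otaki [1] formalized this task as *partial Wasserstein covering* (PWC). PWC selects $K$ points whose addition to the development dataset most reduces the cost of transporting the application dataset onto it. They proved that this reduction, which we call the *gain*, is monotone and submodular. Greedy selection is therefore a $(1-1/e)$-approximation.

That guarantee concerns the application dataset, but the motivation in [1] concerns the real-world distribution from which the dataset is sampled. The same distinction arises when a large dataset is subsampled, or is accessed by stochastic optimization, as [1] suggests for scalability.

This leads to our question: *how many application samples does any algorithm need before it can find what is missing?*

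Each development point carries mass $1/N$, so the gain is at most $K/N$. It suffices to estimate all transport costs to this precision, but that seems wasteful. The gain is a difference of two almost identical costs, whose errors might cancel. An algorithm also has to output only $K$ points, and need not estimate anything. We show that, in the worst case, these observations save only logarithmic factors.

The results, for large $N$ and $K\le N/\log^{24}N$, are the following.

- In dimension at least $C_0\log N$, any constant approximation ratio requires $N^3/K^2$ samples, up to logarithms. Choosing a single useful point can thus require nearly cubically many samples.
- In fixed dimension we determine the corresponding threshold. For $K=1$ it is $N^{\max\{2,\,3-4/d\}}$, up to logarithms.
- These bounds allow unlimited computation and arbitrary output points, and the gain that is missed has order $K/N$.
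- A standard uniform convergence argument shows that the greedy algorithm of [1] meets every threshold up to logarithms, with additive error $\varepsilon K/N$ for fixed $\varepsilon$.

Section 2 collects the tools. Section 3 formulates the problem and proves both bounds. Section 4 discusses earlier work, and Section 5 concludes.

## 2 Preliminaries

**Notations.** Datasets are multisets. We write $N=|\mathcal D_{\rm dev}|$ and $n=|\mathcal D_{\rm app}|$. The ball of diameter one centered at the origin of $\mathbb R^d$ is $B$. We put $t^+=\max\{t,0\}$ and $t^-=(-t)^+$, and write TV for total variation distance.

**Partial Wasserstein divergence.** Let $\mu$ be a compactly supported probability measure, and let $Z=\{z_j\}$ contain at least $N$ points. Then $\mathcal{PW}^2(\mu,Z)$ is the minimum cost of transporting all of $\mu$ to $Z$, where each $z_j$ receives mass at most $1/N$ and moving a unit from $x$ to $z$ costs $\|x-z\|^2$. The gain of $S$ is

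$$\phi_\mu(S)=\mathcal{PW}^2(\mu,\mathcal D_{\rm dev})-\mathcal{PW}^2(\mu,S\cup\mathcal D_{\rm dev}).$$

For the empirical measure $\mu_n$ of $\mathcal D_{\rm app}$, this is the objective of [1]. If all points lie in $B$, then $0\le\phi_\mu(S)\le|S|/N$. Indeed, the mass sent to $S$ can be redirected to unused development capacity at cost at most one per unit.

**Duality and the $C$-transform.** Kantorovich duality gives

$$\mathcal{PW}^2(\mu,Z)=\max_{g\ge0}\Big\{\int f_g\,d\mu-\frac1N\sum_jg_j\Big\},\qquad f_g(x)=\min_j\big(\|x-z_j\|^2+g_j\big).\tag{1}$$

If all points lie in $B$, we may require $g_j\le1$. To see this, subtract $\min_jg_j$ from all entries and then truncate at one. Neither step lowers the objective.

Let $g$ be optimal for $Z=\mathcal D_{\rm dev}$. For every finite $S\subset\mathbb R^d$,

$$\phi_\mu(S)\le\frac1N\sum_{s\in S}\ \max_{x\in\operatorname{supp}\mu}\big(f_g(x)-\|x-s\|^2\big)^+.\tag{2}$$

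Indeed, taking each summand as the value $g_s$ extends $g$ to $S$ without changing $f_g$ on the support of $\mu$. Up to sign, the summands are the $C$-transform scores used in [1].

**Indistinguishable hypotheses.** Let $X_1,\dots,X_G\ge0$ be random variables with sum at most $K$. Suppose that $\mathrm{TV}(\mathbb P_0,\mathbb P_j)\le1/G$ for $j=1,\dots,G$. Some $j$ has $\mathbb E_0X_j\le K/G$, and for this $j$,

$$\mathbb E_jX_j\le2K/G.\tag{3}$$

## 3 Sample complexity of partial Wasserstein covering

### 3.1 Formulation

A *selection rule* receives $\mathcal D_{\rm dev}\subset B$, a budget $K$, and $n$ independent samples from an unknown distribution $\mu$ on $B$. It returns a multiset $\hat S$ of at most $K$ points of $\mathbb R^d$. It may be randomized, and its running time is unrestricted.

Let $C_0$ be a sufficiently large absolute constant. We define the *critical sample size*

$$n^*=\begin{cases}(N/K)^2,& d\le4,\\[2pt] \min\{N^{3-4/d}/K^2,\ (N/K)^{d/2}\},& d\ge5\text{ fixed},\\[2pt] N^3/K^2,& d\ge C_0\log N.\end{cases}$$

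Put $\kappa=6d$ in the first two regimes and $\kappa=5$ in the third.

### 3.2 Lower bound for all selection rules

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Fix $\alpha\in(0,1)$ and one of the three regimes. Let $N$ be sufficiently large in terms of $\alpha$, and of $d$ when $d$ is fixed. Suppose that*

$$1\le K\le N/\log^{24}N,\qquad n\le n^*/\log^{\kappa}N.$$

*Then there is a development dataset of size $N$ in $B$ such that, for every selection rule, there are a finitely supported $\mu$ on $B$ and a set $H\subseteq\operatorname{supp}\mu\cap\mathcal D_{\rm dev}$ for which*

$$\phi_\mu(S^*)\ge c\,\alpha^2\frac KN\qquad\text{and}\qquad\mathbb E\,\phi_\mu(\hat S)\le\alpha\,\phi_\mu(S^*)$$

*for every multiset $S^*$ of $K$ points from $H$. Moreover, $\mu(H)\ge(K/N)\log N$.*

The last assertion matters when the candidates are the samples themselves. If $n\ge N$, as assumed in [1], then $\mathcal D_{\rm app}$ contains $K$ points of $H$ with probability $1-o(1)$. A good selection is then present in the data, but the rule cannot recognize it.

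The proof builds several copies of a long network, each with excess mass at one end and spare capacity at the other. In most copies, small local imbalances carry the excess along at no extra cost. In one copy the imbalances are slightly smaller, so the excess pays for every step, and adding points at its source is valuable. Moment matching hides this copy. The saving per step is tiny, so the network must be folded in such a way that the savings add up and no shortcut appears.

We need four lemmas. The first realizes a network as a transport problem.

Consider a graph of maximum degree at most four, with prices $\lambda_e\in[0,1]$ on its edges. Place its vertices at points $y_v$ such that

**(A1)** distinct vertices are at distance at least $1$, and every edge has squared length at most $3/2$.

Put $bN$ development points at each vertex. Let $\xi_v\in[-b/2,b/2]$ be *imbalances* with sum zero. Define $\mu$ by giving each vertex $u$ the following atoms, which we say *belong* to $u$:

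- for each edge $e=uv$, an atom of mass $b/8$ at the point $x$ of the segment $[y_u,y_v]$ with $\|x-y_v\|^2-\|x-y_u\|^2=\lambda_e$;
- a *home atom* at $y_u$, of mass $b(1-\deg(u)/8)+\xi_u$.

The atoms belonging to $u$ have total mass $b+\xi_u$. To make the number of development points exactly $N$, we allow one isolated vertex with a different number of points and a home atom of matching mass. Let $C_*$ be the cost of sending every atom to the vertex to which it belongs.

**Lemma 1.**

(a) *A flow with net outflow $\xi_v$ at each vertex, and absolute value at most $b/8$ on each edge, yields a feasible transport plan of cost $C_*+\sum_e\lambda_e|\mathrm{flow}_e|$.*

(b) *Let $w\ge0$ satisfy $|w_u-w_v|\le\lambda_{uv}$ on edges and $|w_u-w_v|\le\|y_u-y_v\|^2/4$ for all pairs. Give each development point at $v$ the dual value $w_v$. Then $f_w(x)=\|x-y_u\|^2+w_u$ for every atom $x$ belonging to $u$, and the objective in (1) equals $C_*+\sum_vw_v\xi_v$.*

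**Proof of Lemma 1.** For (a), realize the flow from $u$ to $v$ by sending that much of $u$'s atom on the edge $uv$ to $v$. Send all other mass to the vertex to which it belongs. Every vertex then receives exactly its capacity.

For (b), we check that $u$ attains the minimum defining $f_w(x)$. This is immediate for a home atom. An atom on the edge $uv$ has the form $x=(1-t)y_u+ty_v$ with $0\le t\le1/2$. The condition on edges handles the competitor $v$. For any other vertex $r$, put $D=\|y_u-y_r\|^2\ge1$. By (A1),

$$\|x-y_r\|^2-\|x-y_u\|^2=(1-t)D+t\|y_v-y_r\|^2-t\|y_u-y_v\|^2\ge\frac D2-\frac14\ge\frac D4\ge w_u-w_r.$$

Summing $f_w$ over the atoms gives the stated objective. ∎

The second lemma is an instance of the moment-matching method [2, 3, 4].

**Lemma 2.** *Let $k\ge2$ be even and $0<a\le h$. There are distributions $\pi_+,\pi_-$ on $[-a,a]$ with the following properties.*

(a) *The numbers $m_\pm=\mathbb E_{\pi_\pm}|\xi|$ satisfy $m_+-m_-\ge2a/k^2$.*

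(b) *Suppose that a random discrete distribution has $R$ disjoint pairs of atoms with masses $h+\xi_r$ and $h-\xi_r$. Suppose that the $\xi_r$ are independent of each other and of the other masses, and that $2na^2\le h$. Changing the law of all $\xi_r$ from $\pi_+$ to $\pi_-$ changes the joint law of $n$ samples by at most $R\,2^{1-k/2}$ in total variation.*

**Proof of Lemma 2.** Let $Z\sim\mathrm{Bin}(k,1/2)$. Take the laws of $a(2Z/k-1)$ conditioned on $Z$ being even and odd. For any function $F$, the two conditional means of $F(Z)$ differ by

$$2^{1-k}\sum_j(-1)^j\binom kjF(j),$$

which is a multiple of the $k$th finite difference of $F$. Hence all moments of order less than $k$ agree.

For $F(j)=(2a/k)|j-k/2|$, the second forward difference is $4a/k$ at $j=k/2-1$ and zero elsewhere. The two absolute means therefore differ by

$$\frac{2a}k\binom{k-2}{k/2-1}2^{2-k}\ge\frac{2a}{k^2}.$$

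Calling the law with the larger absolute mean $\pi_+$ proves (a).

For (b), condition on the other masses and on the sample with the two atoms of each pair merged. This information is independent of the $\xi_r$, and given it, different pairs are independent. If a pair receives $\ell$ samples, their signs $\sigma\in\{\pm1\}^\ell$ have density

$$\mathbb E\prod_{i=1}^\ell(1+\sigma_i\xi/h)=\sum_{I\subseteq\{1,\dots,\ell\}}\mathbb E\big[(\xi/h)^{|I|}\big]\prod_{i\in I}\sigma_i$$

with respect to the uniform measure. By Cauchy–Schwarz and Parseval's identity, the total variation for this pair is at most

$$\Big(\sum_{t\ge k}\binom\ell t(a/h)^{2t}\Big)^{1/2}.$$

Since $\ell\sim\mathrm{Bin}(n,2h)$, we have $\mathbb E\binom\ell t\le(2hn)^t/t!$. By Jensen's inequality, the expectation of the last display is at most $(\sum_{t\ge k}1/t!)^{1/2}\le2^{1-k/2}$. Summing over the pairs proves (b). ∎

From now on, set

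$$G=\lceil13/\alpha\rceil,\qquad k=4\lceil\log_2N\rceil,\qquad Q=4k^5.$$

A *ladder* is specified by an integer $L\ge1$, a price $0<\theta\le1/8$, and a finite set $U$ partitioned into ordered groups of size $Q$. Its vertices are the pairs $(i,u)$ with $0\le i\le2L$ and $u\in U$, and we call $i$ the *layer*. An edge of price $\theta$ joins $(i,u)$ to $(i+1,u)$. Within each even layer, edges of price zero join consecutive members of a group.

Put $T=\theta L$. A placement $y_{i,u}\in\mathbb R^d$ is *admissible* if it satisfies (A1) and

**(A2)** $\|y_{i,u}-y_{j,v}\|^2\ge4\theta|i-j|$ for all vertices;

**(A3)** $T\ge G$, layer $0$ has squared diameter at most $T$, and the ladder has squared diameter $O(T)$ with an absolute constant.

**Lemma 3.** *The conclusion of Theorem 1 holds whenever $\mathbb R^d$ contains an admissible ladder with*

$$3GL|U|\le N,\qquad1536\,GLk^7K\le N,\qquad n\le\frac{N^2}{K^2}\cdot\frac{|U|}{64\,GLk^4}.\tag{4}$$

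**Proof of Lemma 3.** We rescale into $B$ at the end.

*Step 1: the instances.* Place $G$ translated copies of the ladder and the isolated vertex along a line, with their convex hulls at mutual distance at least $4\sqrt T$. This can be done with total squared diameter $O(G^2T)$. The copies have $V=G(2L+1)|U|\le N$ vertices. Put

$$b=\frac{\lfloor N/V\rfloor}N\ge\frac1{6GL|U|},\qquad\delta=\frac K{N|U|},\qquad a=2k^2\delta,\qquad h=\frac{3b}4.$$

By (4),

$$4Qa\le b/8\qquad\text{and}\qquad2na^2\le h.\tag{5}$$

Take $\pi_\pm$ from Lemma 2, so that $m_+-m_-\ge4\delta$. Put $\tau=(m_+-\delta)/2$, and note that $\delta<\tau\le a$.

In every copy, each vertex of layer $0$ has imbalance $\tau$, and each vertex of layer $2L$ has imbalance $-\tau$. The other even layers have imbalance zero. Call a group within an odd layer a *block*. Split each block into pairs, and give each pair the imbalances $(\xi,-\xi)$, independently for all pairs.

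Under hypothesis $0$, every $\xi$ has law $\pi_+$. Under hypothesis $j\in\{1,\dots,G\}$, copy $j$ uses $\pi_-$ instead. Vertices in odd layers have degree two, so their home atoms have masses $h\pm\xi$. A copy has at most $N/G$ pairs. By Lemma 2, the resulting laws of the sample satisfy

$$\mathrm{TV}(\mathbb P_0,\mathbb P_j)\le(N/G)\,2^{1-k/2}\le1/G.\tag{6}$$

For a block, let $M=Q^{-1}\sum_v\xi_v^-$. This is a sum of $Q/2$ independent terms in $[0,a/Q]$, and its mean is $m_\pm/2$. By Hoeffding's inequality, a deviation of $\delta/2$ in a given direction has probability at most $\exp(-Q\delta^2/a^2)=e^{-k}$. There are at most $N$ blocks. Hence, under hypothesis $j$, with probability at least $1/2$,

$$M\le\tau-\delta\ \text{ in every block of copy }j,\qquad M\ge\tau\ \text{ in all other blocks}.\tag{7}$$

In Steps 2–4 we fix imbalances satisfying (7).

*Step 2: optimal flows and potentials.* For $0<t\le a$, we route a total flow of $Qt$ through a block as follows. Vertex $v$ receives

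$$F_v=\begin{cases}\xi_v^-+t-M,&t\ge M,\\(t/M)\,\xi_v^-,&t\le M\end{cases}$$

from the previous layer, and sends the signed amount $F_v+\xi_v$ to the next layer. Both amounts sum to $Qt$ over the block, and both have absolute value at most $2a$. If $t\ge M$, both are nonnegative. If $t\le M$, then $|F_v|+|F_v+\xi_v|=|\xi_v|$. The block therefore costs $2\theta Q\max\{t,M\}$.

Use the same $t$ throughout a copy whose end layers have imbalances $\pm t$. Within a group of an even layer, the remaining imbalances sum to zero, and each has absolute value at most $4a$. We route them along the edges of price zero, each of which carries at most $4Qa$. By (5), Lemma 1(a) applies.

Take $t=\tau$ in all copies, and define

$$w_{(i,u)}=\begin{cases}\theta(2L-i)&\text{in copy }j,\\\theta&\text{in even layers of the other copies},\\\theta\,(1+\operatorname{sign}\xi_{(i,u)})&\text{in odd layers of the other copies},\end{cases}$$

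with $w=0$ at the isolated vertex. The condition on edges in Lemma 1(b) is clear. The condition on all pairs follows from (A2) within copy $j$, and from $2\theta\le1/4$ within the other copies. For the remaining pairs, it follows from $0\le w\le2T$ and the separation $4\sqrt T$.

In copy $j$, the flow cost and $\sum_vw_v\xi_v$ both equal $2T\tau|U|$. In any other copy, both equal $\theta\sum|\xi_v|$, summed over the odd layers. Thus the plan and $w$ are both optimal.

*Step 3: a good selection.* Let $H$ be layer $0$ of copy $j$. By (5),

$$\mu(H)\ge|U|b/2\ge128k^7K/N\ge(K/N)\log N.$$

Let $S^*$ consist of $K$ points of $H$. Send mass $\delta$ from every home atom in $H$ to $S^*$. The total mass is $K/N$, so this is feasible, and it costs at most $TK/N$ by (A3).

Route the rest of copy $j$ with $t=\tau-\delta$, leaving capacity $\delta$ unused at each vertex of its last layer. By (7), the flow cost falls by $2T\delta|U|=2TK/N$. Therefore

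$$\phi_\mu(S^*)\ge TK/N.\tag{8}$$

*Step 4: arbitrary selections.* An atom is within squared distance $3/8$ of the vertex to which it belongs. Hence $f_w\le3T$ on the atoms of copy $j$, and $f_w\le1$ on all other atoms. Let $X_j$ count the points of $\hat S$ at distance less than $2\sqrt T$ from the convex hull of copy $j$. By (2),

$$\phi_\mu(\hat S)\le(K+3TX_j)/N.\tag{9}$$

*Step 5: averaging.* The $G$ neighborhoods are disjoint, so $\sum_jX_j\le K$. By (3) and (6), some $j$ has $\mathbb E_jX_j\le2K/G$. Since (7) has probability at least $1/2$, some fixed $\mu$ satisfying (7) has $\mathbb EX_j\le4K/G$. Using $T\ge G$, (8) and (9), we obtain

$$\mathbb E\,\phi_\mu(\hat S)\le\Big(1+\frac{12T}G\Big)\frac KN\le\frac{13}G\cdot\frac{TK}N\le\alpha\,\phi_\mu(S^*).$$

Rescaling into $B$ multiplies all gains by the same factor $\Omega(1/(G^2T))$. Then (8) becomes $\phi_\mu(S^*)\ge c\alpha^2K/N$. ∎

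It remains to fold ladders into $\mathbb R^d$. Call a lattice path $z(0),\dots,z(\ell)$ with unit steps *$A$-spread* if

$$|i-j|\le A\,\|z(i)-z(j)\|^2\qquad\text{for all }i,j.$$

For a closed path, replace $|i-j|$ by the cyclic distance. The next lemma inserts gaps into Peano's curve, following the idea of the classical constructions of Osgood [5] and Whitney [6].

**Lemma 4.**

(a) *There is an absolute constant $A_3$ such that, for every $\ell\ge1$, the lattice $\mathbb Z^3$ contains an $A_3$-spread path of length $\ell$ and squared diameter $O(\ell)$.*

(b) *For every integer $J\ge1$, the lattice $\mathbb Z^2$ contains a closed $54J^2$-spread path of length $P\in[9^J,\,40\cdot9^J]$ and squared diameter $O(P)$.*

**Proof of Lemma 4.** We first describe a gluing step in dimension $q\in\{2,3\}$. Take an $A$-spread path of length $\ell$ in $[0,s]^q$ from $0$ to $(s,\dots,s)$, where $A,s\ge1$. Let $\gamma\ge1$ be an integer gap.

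For $\mathbf c\in\{0,1,2\}^q$, consider the box $(s+\gamma)\mathbf c+[0,s]^q$. Its *first corner* is low in the coordinates where $\mathbf c$ is even and high in the others. Its *second corner* is the opposite one. Put a reflected copy of the path between these two corners.

If two index vectors differ only by changing one coordinate between $0$ and $1$, their second corners face each other across the gap. If the change is between $1$ and $2$, their first corners do. So any sequence of distinct boxes in which these two kinds of move alternate can be joined into one path, using straight *bridges* of length $\gamma$. We use two such sequences.

- The snake order of $\{0,1,2\}^q$ runs through the order of $\{0,1,2\}^{q-1}$ forward, backward and forward as the last coordinate takes the values $0,1,2$. By induction its moves alternate, beginning with a $0$–$1$ move and ending with a $1$–$2$ move. It gives a path from $0$ to $(s',\dots,s')$ of length $\ell'$, where
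$$s'=3s+2\gamma,\qquad\ell'=3^q\ell+(3^q-1)\gamma.$$
- For $q=2$, the cycle $(0,1),(1,1),(1,2),(0,2)$ gives a closed path of length $\ell'=4(\ell+\gamma)$.

We claim that in both cases the new path is spread with constant

$$\max\big\{A,\ \ell'/\min(s,\gamma)^2\big\}.\tag{10}$$

Call the copies and bridges *pieces*. Within one piece, the constant $A$ suffices. Suppose next that $z(i)$ and $z(j)$ lie in consecutive pieces that meet at $z(r)$. The bridge points away from the box, so $\langle z(i)-z(r),z(j)-z(r)\rangle\le0$. Hence

$$\|z(i)-z(j)\|^2\ge\|z(i)-z(r)\|^2+\|z(r)-z(j)\|^2,$$

and $A$ again suffices. Finally, nonconsecutive pieces lie in disjoint closed faces of the rectangular grid whose spacings alternate between $s$ and $\gamma$. They are at distance at least $\min(s,\gamma)$, while the indices differ by at most $\ell'$. This proves (10).

Start with a monotone path from $0$ to $(1,\dots,1)$. It is $1$-spread, with $s_0=1$ and $\ell_0=q$. Apply the snake step repeatedly with gaps $\gamma_1,\gamma_2,\dots$.

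For (a), take $q=3$ and $\gamma_i=\lceil27^{i/2}\rceil$. The recurrences give $s_i=\Theta(27^{i/2})$ and $\ell_i=\Theta(27^i)$, so (10) stays bounded. Take an initial segment of the first path that is long enough.

For (b), take $q=2$ and $\gamma_i=\lceil3^i/J\rceil$ for $i\le J$. The recurrences give $3^i\le s_i\le4\cdot3^i$ and $9^i\le\ell_i\le6\cdot9^i$. Since $\min(s_{i-1},\gamma_i)\ge3^{i-1}/J$, the constant (10) never exceeds $54J^2$. Close up with gap $s_J$. The length $P=4(\ell_J+s_J)$ lies in the stated range, $P/s_J^2\le40$, and the squared diameter is at most $18s_J^2=O(P)$. ∎

**Proof of Theorem 1.**

*Case $d\ge C_0\log N$.* Take $L=12G$ and $\theta=1/8$. Let $|U|$ be the largest multiple of $Q$ with $3GL|U|\le N$. By the Johnson–Lindenstrauss lemma [7], applied to a regular simplex, we can realize $U$ in dimension $O(\log N)$ with all squared distances in $[1,3/2]$. With $\mathbf e_1,\dots,\mathbf e_{2L}$ the standard basis of $\mathbb R^{2L}$, put

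$$y_{i,u}=(\mathbf e_1+\dots+\mathbf e_i,\ u).$$

Then $\|y_{i,u}-y_{j,v}\|^2=|i-j|+\|u-v\|^2$, so the placement is admissible. For large $N$, it fits in $\mathbb R^d$ and the first two conditions in (4) hold. The bound on $n$ in (4) is $\Omega_\alpha(N^3/(K^2k^4))$, which exceeds $n^*/\log^5N$. Lemma 3 applies.

*Case of fixed $d\ge5$.* Put $\Lambda=\min\{N^{2/d},N/K\}$, so that

$$n^*=(N/K)^2\Lambda^{(d-4)/2}.$$

For large $N$ we have $\Lambda\ge k^{23}$. Let $J$ be the largest integer with $9^J\le\Lambda/k^{10}$. Let $p$ be the closed path of Lemma 4(b), extended periodically. Its period is $P=\Theta(\Lambda/k^{10})$, and it is $A$-spread for $A=54k^2$. Put

$$L=AP,\qquad\theta=\frac1{4A},\qquad\rho^2=\frac{4A_3}A.$$

Then $T=P/4$, and $\rho^2\le1/2$ for large $N$. Let $z$ be the path of Lemma 4(a) of length $2L$, regarded as lying in $\mathbb R^{d-2}$. This is where we use $d\ge5$.

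Let $m$ be the largest multiple of $Q$ with $dm^2\le P/(2A)$. Since $P/(2A)=\Omega(k^{11})$ and $Q^2=O(k^{10})$, we have $m^2=\Theta_d(\Lambda/k^{12})$. Take $U=\{0,\dots,m-1\}^{d-2}$, grouped into segments of $Q$ consecutive points in the first coordinate. Place the ladder at

$$y_{i,u}=\big(p(i),\ \rho\,z(i)+u\big)\in\mathbb R^2\times\mathbb R^{d-2}.$$

The planar loop separates nearby layers, and the slow spatial drift separates different turns of the loop. To verify this, note first that edges have squared length $1$ or $1+\rho^2\le3/2$. Distinct vertices in one layer are at distance at least one. For distinct layers $i,j$, there are two cases.

- If $|i-j|\le P/2$, then $\|p(i)-p(j)\|^2\ge|i-j|/A$. The left side is a positive integer, so it is also at least one.
- If $|i-j|>P/2$, then $\rho\|z(i)-z(j)\|\ge2\sqrt{|i-j|/A}$, whereas $\operatorname{diam}U\le\sqrt{P/(2A)}\le\sqrt{|i-j|/A}$. The two vertices are thus at distance at least $\sqrt{|i-j|/A}\ge1$.

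This proves (A1) and (A2). A layer has squared diameter at most $P/(2A)\le T$. The ladder has squared diameter $O(P+\rho^2L)=O(T)$, and $T\ge G$ for large $N$. Thus (A3) holds as well.

We now check (4). We have

$$L=\Theta(\Lambda/k^8),\qquad|U|=\Theta_d\big(\Lambda^{(d-2)/2}k^{-6(d-2)}\big).$$

Therefore $L|U|=o(\Lambda^{d/2})=o(N)$ and $Lk^7K=O(\Lambda K/k)=o(N)$. The bound on $n$ in (4) is

$$\Omega_{\alpha,d}\big((N/K)^2\Lambda^{(d-4)/2}k^{16-6d}\big),$$

which exceeds $n^*/\log^{6d}N$ for large $N$. Lemma 3 applies.

*Case $d\le4$.* A construction on a line suffices. Put $\lfloor N/(2G)\rfloor$ development points at each of $6j$ and $6j+1$, for $j=1,\dots,G$, and put the rest at $0$. Let $\mu_0$ be their empirical measure. Obtain $\mu_j$ from it by moving mass $K/N$ from $6j+1$ to $6j$.

For $\mu_j$, take $H=\{6j\}$, which has mass at least $1/(4G)\ge(K/N)\log N$. Moving the mass back costs $K/N$. The dual vector equal to one at $6j$ and zero elsewhere shows that this is optimal. Adding $K$ copies of $6j$ reduces the cost to zero. By (2), $\phi_{\mu_j}(\hat S)\le X_j/N$, where $X_j$ counts the selected points within distance one of $6j$.

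The Kullback–Leibler divergence of $\mu_j$ from $\mu_0$ is at most $\chi^2(\mu_j\|\mu_0)\le8G(K/N)^2$. By Pinsker's inequality, the laws of the samples are within $1/G$ in total variation if $n\le(N/K)^2/(4G^3)$, which holds for large $N$. By (3), the expected gain under some $\mu_j$ is at most $2K/(GN)\le\alpha K/N$. Rescaling into $B$ multiplies all gains by $\Omega(G^{-2})$, which completes the proof. ∎

All masses in these constructions are rational, so each hard $\mu$ is the empirical measure of a finite dataset. Theorem 1 therefore also limits subsampling, with replacement, from a large application dataset.

### 3.3 Algorithms

No new algorithm is needed to match Theorem 1. We follow the duality and entropy argument used for empirical transport costs in [8, 9].

**Theorem 2.** *Let $N\ge2$, $1\le K\le N$ and $\varepsilon\in(0,1)$. Let $\mu$, $\mathcal D_{\rm dev}$ and a finite candidate dataset $\mathcal D_{\rm cand}$ lie in $B$. The candidates may depend on the sample. The output $\hat S$ of the exact greedy algorithm of [1] satisfies*

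$$\mathbb E\,\phi_\mu(\hat S)\ge\Big(1-\frac1e\Big)\,\mathbb E\max_{S\subseteq\mathcal D_{\rm cand},\,|S|\le K}\phi_\mu(S)-\varepsilon\frac KN\tag{11}$$

*under either of the following conditions, where $C_d$ depends only on $d$ and $C$ is absolute:*

- *$d$ is fixed and $n\ge C_d\,\varepsilon^{-\max\{2,d/2\}}\,n^*\log^2N$;*
- *$d$ is arbitrary and $n\ge C\,\varepsilon^{-2}N^3K^{-2}\log^3(N/\varepsilon)$.*

**Proof of Theorem 2.** Let $\mathcal F$ consist of the functions $x\mapsto\min_{j\le2N}(\|x-z_j\|^2+g_j)$ with $z_j\in B$ and $g_j\in[0,1]$. Put

$$\Delta=\sup_{f\in\mathcal F}\Big|\int f\,d(\mu_n-\mu)\Big|.$$

By (1), $|\phi_{\mu_n}(S)-\phi_\mu(S)|\le2\Delta$ simultaneously for all $S\subset B$ with $|S|\le K$. The function $\phi_{\mu_n}$ is monotone and submodular [1, Theorem 1], so greedy selection attains $1-1/e$ of its maximum [10]. It thus suffices to show that $4\,\mathbb E\Delta\le\varepsilon K/N$.

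Let $\mathcal H(\eta)$ be the logarithm of the $\eta$-covering number of $\mathcal F$ in the maximum norm on $n$ points of $B$, maximized over those points. Symmetrization and Dudley's entropy bound give, for $\eta_0\in[0,1]$,

$$\mathbb E\Delta=O\Big(\eta_0+n^{-1/2}\int_{\eta_0}^2\sqrt{\mathcal H(\eta)}\,d\eta\Big).$$

We have three estimates for $\mathcal H$.

1. Uniformly bounded, uniformly Lipschitz convex functions on a cube in $\mathbb R^d$ have uniform entropy $O_d(\eta^{-d/2})$ [11]. The functions $\|x\|^2-f(x)$ are of this kind, so $\mathcal H(\eta)=O_d(\eta^{-d/2})$.
2. Discretizing the parameters $z_j,g_j$ gives $\mathcal H(\eta)=O_d(N\log(4/\eta))$.
3. Linear functionals of norm at most one, on $n$ points of a Euclidean unit ball, have maximum-norm entropy $O(\eta^{-2}\log(4n/\eta))$ in every dimension [12, Theorem 4]. Covering each of the $2N$ affine pieces of $f(x)-\|x\|^2$ gives $\mathcal H(\eta)=O(N\eta^{-2}\log(4n/\eta))$.

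For $d\le3$, the first estimate with $\eta_0=0$ gives $\mathbb E\Delta=O(n^{-1/2})$. For $d\ge4$, use the second estimate below $N^{-2/d}$ and the first above it. This gives

$$\mathbb E\Delta=O_d\big(n^{-1/2}N^{1/2-2/d}\log N\big).$$

For $d\ge5$, the first estimate with $\eta_0=n^{-2/d}$ also gives $\mathbb E\Delta=O_d(n^{-2/d})$. In any dimension, the third estimate with $\eta_0=1/n$ gives $\mathbb E\Delta=O(\sqrt{N/n}\,\log^{3/2}(2n))$. Under either stated condition, one of these bounds is at most $\varepsilon K/(4N)$. ∎

To compare the two theorems, take $\alpha=1/2$ and let $\mathcal D_{\rm cand}$ contain $K$ copies of each development point. Under the assumptions of Theorem 1, no rule satisfies (11) for all $\mu$ when $\varepsilon<(1/2-1/e)c/4$. For each such fixed $\varepsilon$ and $K\le N/\log^{24}N$, the sample complexity of (11) is therefore $n^*$ up to logarithmic factors.

## 4 Related work

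**Selection by partial transport.** The closest work is [1], from which we take the problem, the greedy guarantee and the use of the $C$-transform. Submodular guarantees have since been obtained for uniform prototype selection by partial transport [13]. These guarantees concern the objective on a given dataset, whereas ours concern the distribution that generated it.

**Estimating transport costs.** Upper bounds for empirical quadratic costs appear in [8], and their adaptation to the simpler marginal is studied in [9]. Niles-Weed and Rigollet [14] and Manole and Niles-Weed [15] proved minimax lower bounds for the cost. They build on the difficulty of estimating total variation distance, which is also the statistical source of our bound (see [4]). A lower bound for estimating a value does not by itself constrain a selection rule. Lemma 3 supplies this link, and the placement in the proof of Theorem 1 preserves the exponent in each fixed dimension.

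**Potentials and maps.** Minimax rates for semi-discrete transport maps and potentials are known under regularity assumptions on the source [16, 17]. Letrouit and Mérigot [18] show that potentials can be highly unstable on irregular domains. Our examples also have unstable potentials. The additional feature is that distributions with very different potentials remain indistinguishable almost up to the sample size that uniform convergence requires.

**Capacitated coresets.** Prabhu, Schwiegelshohn and Shyam [19] give nearly tight sizes for weighted summaries that preserve capacitated clustering costs. Such summaries are built with access to the whole dataset and must preserve the cost of every solution. Our rules see only independent samples and need to find only one good solution.

**Whitney-type curves.** Whitney [6] constructed a function that is nonconstant on a connected set of its critical points. The potential $\theta(2L-i)$ is a discrete analogue: its increments are bounded by squared distances, yet its range is comparable to the squared diameter. Lemma 4(a) is a lattice form of the known snowflake embeddings of an interval (see [20]). We claim no novelty for the curves themselves, or for the method of Lemma 2.

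## 5 Conclusion

For bounded data, squared Euclidean cost and $K\le N/\log^{24}N$, we determined up to logarithms how many application samples PWC needs at fixed accuracy. The result covers every fixed dimension and all dimensions at least $C_0\log N$. In this sense the greedy algorithm of Kawano, Koide and Otaki is nearly sample-optimal. With polynomially fewer samples, no method retains any constant approximation ratio.

The results have three limitations. They are asymptotic and do not assess the particular experiments in [1]. We have not determined the optimal logarithmic factors or the dependence on $\varepsilon$. Finally, the hard distributions are atomic and irregular, and regularity assumptions on $\mu$ may permit much smaller samples.
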